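\documentclass[12pt]{article}
\usepackage[top=1in,bottom=1in,left=0.8in,right=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}

\title{Tight Iteration Complexity of the Linearized Proximal ADMM\\ for Approximating Multipartite States by bi-PPT Mixtures}
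\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Han and Chen approximate a multipartite state by a convex combination of bi-PPT states, using a linearized proximal ADMM (LPADMM) on a model with penalty parameter $\xi$. They prove an iteration bound $O(1/\epsilon^2)$. We determine how far this bound can be improved, in the worst case over states and feasible starting points. With parameters scaled as in their experiments, the complexity of the penalized model is $\Theta(\xi/\epsilon)$ on every fixed system and $\Theta(\xi/\epsilon^2)$ over all systems. We then ask for an $\epsilon$-KKT point of the original problem, certified by the multiplier of the algorithm. If the parameters satisfy the convergence conditions and are tuned to the system and to $\epsilon$, but not to the state, the complexity is $\Theta(1/\epsilon^2)$ on every fixed system and $\Theta(1/\epsilon^4)$ over all systems. Three parties of growing dimension already force $\Omega(1/\epsilon^3)$. Finally, for fixed $\xi$ and a growing system, every method with a uniform sufficient descent constant needs $\Omega(1/\epsilon^{4/3})$ iterations on the penalized model, from an open set of feasible starting points. All hard instances are explicit quantum states.
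\end{abstract}

\section{Introduction}
A state that is separable across a cut has a positive partial transpose (PPT) across that cut \cite{peres}, and is then called bi-PPT. Hence a state that is not a mixture of bi-PPT states is genuinely multipartite entangled. Jungnitsch, Moroder and G\"uhne turned this observation into a semidefinite test \cite{jmg}. Fan, Han and Chen \cite{fhc} instead search for the mixture itself, keeping its weights and its normalized components as separate variables. They relax the trace and PPT constraints by a quadratic penalty with parameter $\xi$, and solve the resulting nonconvex model by a linearized proximal alternating direction method of multipliers (LPADMM). They show that it reaches an $\epsilon$-stationary solution in $O(1/\epsilon^2)$ iterations, with a constant that depends on $\xi$ and on a bound for the iterates. Their analysis leaves open whether the exponent is correct, and what it costs to solve the problem without the penalty.

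Bounds of order $1/\epsilon^2$ are standard for nonconvex ADMM with a smooth last block \cite{jlmz}, and other variants handle linear constraints under different assumptions \cite{zl,km,mms}. The known lower bounds use functions designed for the purpose. This is so for steepest descent \cite{cgt}, for general first-order methods \cite{cdhs}, and for linearized augmented Lagrangian schemes \cite{ldhc}. They do not apply to the model of \cite{fhc}, in which the objective is one fixed quartic polynomial and the only input is a density matrix. In the other direction, bounded gradient sequences of a semialgebraic function have finite length, which gives a rate $o(1/k)$ for the gradient method \cite{josz}. This suggests that the exponent $2$ is too large on any one system. We know of no earlier lower bound for LPADMM.

In this work we prove matching upper and lower bounds. They are summarized below, for feasible starting points and under the parameter conventions of Corollary~\ref{cor}.
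\begin{center}
\begin{tabular}{lcc}\toprule
 & penalized model & original problem\\\midrule
any fixed system & $\Theta(\xi/\epsilon)$ & $\Theta(1/\epsilon^2)$\\
worst case over all systems & $\Theta(\xi/\epsilon^2)$ & $\Theta(1/\epsilon^4)$\\\bottomrule
\end{tabular}
\end{center}
All four lower bounds come from two families of states. The first exploits the fact that a component of small weight moves slowly. The second exploits the fact that, in total dimension $D$, a trace error $\tau$ is penalized by only $\xi\tau^2/(2D)$. The bounds in the second row use about $2\log_2(1/\epsilon)$ qubits, and the first family starts from a point at which many components coincide. A third family, built from noisy GHZ states, needs no such symmetry and applies to every sufficient descent method, with the weaker exponent $4/3$. The upper bounds adapt known arguments. One is the usual telescoping sum, arranged to give absolute constants. The other is the length argument of Kurdyka and D'Acunto \cite{kurdyka,dk}, in the spirit of Yomdin's quantitative Sard theorem \cite{yomdin}. Our lower bounds concern methods that work in the variables of \cite{fhc}, and do not apply to the convex formulation of \cite{jmg}.

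Section~\ref{sec:pre} fixes the model and the measures of stationarity. Section~\ref{sec:main} states the bounds, Section~\ref{sec:ex} gives the hard instances, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{Notation and Preliminaries}\label{sec:pre}
\subsection{The bi-PPT Approximation Problem and LPADMM}
A \emph{system} is a space $\cH=\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_n}$ with $n\ge3$ and all $n_j\ge2$. It has dimension $D=\prod_jn_j$ and $K=2^{n-1}-1$ cuts, so $3\le K<D/2$. As in \cite{fhc}, matrix variables are real and symmetric, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The letters $c,C$ denote positive absolute constants, and $C_\cH$ denotes a constant that depends only on the system. Their values may change from line to line.

Let $\Gamma_i$ be the partial transposition across cut $i$, and put
\[
A_iX=(X^{\Gamma_i},X),\qquad \cZ_i=\{(\Phi,L):\Phi\succeq0,\ \tr L=1\}.
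\]
Let $\cY\subset\mathbb R^K$ be the probability simplex, $\cX=\{x=(X_1,\dots,X_K):X_i\succeq0\}$ and $\cZ=\prod_i\cZ_i$. The map $Ax=(A_iX_i)_i$ satisfies $A^\top A=2I$. For a state $\rho$ we write
\[
\sigma=\sum_iy_iX_i,\qquad R=\sigma-\rho,\qquad f(x,y)=\tfrac12\|R\|^2 .
\]
Thus $\nabla_{X_i}f=y_iR$ and $\partial f/\partial y_i=\ip{R}{X_i}$. The original problem and the penalized model of \cite{fhc} are
\begin{align}
&\min\ f(x,y) &&\text{s.t. } y\in\cY,\ x\in\cX,\ Ax\in\cZ,\label{P}\\
&\min\ f(x,y)+\tfrac\xi2\|p-z\|^2 &&\text{s.t. } y\in\cY,\ x\in\cX,\ p\in\cZ,\ Ax=z.\label{Pxi}
\end{align}
The LPADMM for \eqref{Pxi} is the iteration
\begin{equation}\label{alg}
\left\{\begin{aligned}
y^{k+1}&=\arg\min_{y\in\cY}\ f(x^k,y)+\tfrac{\mu_1}2\|y-y^k\|^2,\\
x^{k+1}&=\arg\min_{x\in\cX}\ \ip{\nabla_xf(x^k,y^{k+1})+A^\top\lambda^k}{x}+\tfrac\eta2\|Ax-z^k\|^2+\tfrac{\mu_2}2\|x-x^k\|^2,\\
p^{k+1}&=\arg\min_{p\in\cZ}\ \tfrac\xi2\|p-z^k\|^2+\tfrac{\mu_3}2\|p-p^k\|^2,\\
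z^{k+1}&=\arg\min_z\ -\ip{\lambda^k}{z}+\tfrac\eta2\|Ax^{k+1}-z\|^2+\tfrac\xi2\|p^{k+1}-z\|^2,\\
\lambda^{k+1}&=\lambda^k+\eta(Ax^{k+1}-z^{k+1}).
\end{aligned}\right.
\end{equation}
Throughout, we use a \emph{feasible start}: $(x^0,y^0)$ is feasible for \eqref{P}, $p^0=z^0=Ax^0$ and $\lambda^0=0$. The last two steps of \eqref{alg} then give
\begin{equation}\label{lam}
\lambda^k=\xi(z^k-p^k)\qquad\text{for all }k\ge0 .
\end{equation}

\begin{definition}
The parameters are \emph{admissible} if they satisfy the convergence conditions of \cite{fhc},
\[
\xi>0,\qquad\mu_1>0,\qquad\mu_2>1,\qquad\eta>2\xi,\qquad\mu_3>2\xi^2/\eta .
\]
They are \emph{balanced} if, in addition, $\xi\ge1$, $\mu_1\ge1/10$ and $\mu_1,\mu_2,\mu_3,\eta\le3\xi$.
\end{definition}
The experiments in \cite{fhc} use $\mu_1=0.1$, $\mu_2=1.1$, $\mu_3=\xi$ and $\eta=2\xi+1$. This choice is balanced for every $\xi\ge1$.

\subsection{Optimization Preliminaries}
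Let $\cW$ be the closed convex set of all $w=(y,x,p,z)$ with $y\in\cY$, $x\in\cX$ and $p\in\cZ$. To each $w$ we attach the multiplier $\lambda=\xi(z-p)$. We write $N_S$ for the normal cone of a convex set $S$.

\begin{definition}\label{def:stat}
The residual of $w\in\cW$ is
\[
r(w)=\max\big\{\dist(-\nabla_yf,N_\cY(y)),\ \dist(-\nabla_xf-A^\top\lambda,N_\cX(x)),\ \dist(\lambda,N_\cZ(p)),\ \|Ax-z\|\big\}.
\]
The point $w$ is \emph{$\epsilon$-stationary} for \eqref{Pxi} if $r(w)\le\epsilon$. It is an \emph{$\epsilon$-KKT point} of \eqref{P} if, in addition, $\|Ax-p\|\le\epsilon$.
\end{definition}
The definition of stationarity in \cite{fhc} allows any multiplier within $\epsilon$ of $\xi(z-p)$. It agrees with ours up to a factor $1+\sqrt2$ in $\epsilon$.

We test both $w^k=(y^k,x^k,p^k,z^k)$ and the intermediate point $w^{k+1/2}=(y^{k+1},x^k,p^k,z^k)$. Let $T(\epsilon)$ be the least $k$ for which one of them is $\epsilon$-stationary. Let $T^*(\epsilon)$ be the least $k$ for which one of them is an $\epsilon$-KKT point, or $\infty$ if there is none. Clearly $T^*\ge T$, and lower bounds on these numbers remain valid if only $w^k$ is tested.

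We use one fact from real algebraic geometry. It is semialgebraic choice followed by a $C^1$ cell decomposition \cite[Chapters 6 and 7]{vdd}.
\begin{lemma}\label{lem:sa}
Let $S\subset\mathbb R^a\times\mathbb R\times\mathbb R^b$ be semialgebraic, and let $V_\theta=\{t:(\theta,t,w)\in S\text{ for some }w\}$. There is an integer $M$ such that every $V_\theta$ is a union of at most $M$ points and open intervals, and on each of these intervals there is a $C^1$ curve $w(t)$ with monotone coordinates and $(\theta,t,w(t))\in S$.
\end{lemma}

\section{The Complexity Bounds}\label{sec:main}
\subsection{Matching Bounds for LPADMM}
\begin{theorem}[Upper bounds]\label{thm:up}
Let the parameters be balanced and $0<\epsilon\le1$. The following hold for every state and every feasible start.
\begin{itemize}
\item[\rm(i)] $T(\epsilon)\le C\xi/\epsilon^2$. If $\xi=2/\epsilon^2$, then $T^*(\epsilon)\le C/\epsilon^4$.
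\item[\rm(ii)] $T(\epsilon)\le C_\cH\,\xi/\epsilon$. If $\xi=\xi_\cH/\epsilon$, for a suitable constant $\xi_\cH$ that depends only on the system, then $T^*(\epsilon)\le C_\cH/\epsilon^2$. Both bounds hold even if only the iterates $w^k$ are tested.
\end{itemize}
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:low}
There are absolute constants $c,C>0$ such that the following hold for every system and all admissible parameters.
\begin{itemize}
\item[\rm(i)] Let $\xi\ge1$ and $0<\epsilon\le c/\sqrt K$, and suppose that $\epsilon\le K/D$ or $\xi\ge CD/K$. Then some state and feasible start have
\[
T(\epsilon)\ge c\,\xi\sqrt K/\epsilon .
\]
\item[\rm(ii)] Let $0<\epsilon\le c/\sqrt D$. Then some state and feasible start have
\[
T^*(\epsilon)\ge c\sqrt{KD}/\epsilon^2 .
\]
\end{itemize}
\end{theorem}
For qubits $K/D\ge3/8$, so the last hypothesis of (i) is automatic when $c\le3/8$.

\begin{corollary}[Exact exponents]\label{cor}
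Let $\epsilon\to0$, and take the worst case over states and feasible starts.
\begin{itemize}
\item[\rm(i)] For balanced parameters, $T(\epsilon)=\Theta(\xi/\epsilon)$ on each fixed system, and its supremum over all systems is $\Theta(\xi/\epsilon^2)$. The implied constants do not depend on $\xi$.
\item[\rm(ii)] For the best admissible parameters, chosen as functions of the system and of $\epsilon$, we have $T^*(\epsilon)=\Theta(1/\epsilon^2)$ on each fixed system. Its supremum is $\Theta(1/\epsilon^4)$ over all systems, and $\Omega(1/\epsilon^3)$ over three-partite systems.
\end{itemize}
\end{corollary}
\begin{proof}
The upper bounds are Theorem~\ref{thm:up}. On a fixed system, Theorem~\ref{thm:low} applies for all small $\epsilon$. For the suprema over all systems, take the largest number of qubits with $\sqrt D\le c/\epsilon$. Then $K$ and $D$ are both of order $1/\epsilon^2$. For three parties, take local dimensions $(m,2,2)$, where $m$ is the largest integer with $\sqrt{4m}\le c/\epsilon$.
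\end{proof}

\subsection{General Descent Methods}
Put $H(w)=f(x,y)+\frac\xi2\|Ax-p\|^2$. We call a sequence $(w^k)$ in $\cW$ with a feasible start a \emph{$\nu$-descent sequence}, where $\nu>0$, if
\begin{equation}\label{desc}
H(w^k)+\nu\sum_{j<k}\|x^{j+1}-x^j\|^2\le H(w^0)\qquad\text{for all }k .
\end{equation}
This follows from the sufficient decrease condition of \cite{abs}, either for $H$ or for any merit function that dominates $H$ and equals it at the start. Nothing is assumed about how the steps are computed. LPADMM satisfies \eqref{desc} with $\nu=\xi/2$ by Lemma~\ref{lem:descent}.

\begin{theorem}[Lower bound for all descent methods]\label{thm:all}
For every $n\ge3$ there are an $n$-partite system, a bi-PPT mixture $\rho$, and a nonempty relatively open set of feasible starts with the following property. If $1\le\xi\le K^2$, then every $\nu$-descent sequence from this set satisfies
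\[
r(w^k)\ge cK^{-3/2}\qquad\text{for all }k\le c\nu K^2 .
\]
Hence, for fixed $\xi\ge1$ and $\nu$, the worst case over all systems needs $\Omega(\nu/\epsilon^{4/3})$ iterations.
\end{theorem}

\section{The Hard Instances}\label{sec:ex}
In this section $\ket0$ and $\ket1$ denote the first two basis vectors of each party.

\begin{example}[Light components]\label{ex1}
Let $V$ be the span of the four vectors $\ket{ab}\otimes\ket{0\cdots0}$ with $a,b\in\{0,1\}$, which we abbreviate to $\ket{ab}$. Put
\[
E=\proj{00},\qquad F=\proj{11},\qquad G=\tfrac12(\ket{00}+\ket{11})(\ket{00}+\ket{11})^\top .
\]
For $0<\delta\le1/4$, let $\rho=(1-\delta)E+\delta G$. A cut has \emph{type 1} if it separates parties $1$ and $2$, and \emph{type 2} otherwise. There are $(K+1)/2$ cuts of type 1 and $(K-1)/2\ge K/3$ of type 2. The type 1 components start at $E$ and share the weight $1-\delta$ equally. The type 2 components start at $U^0=(7G+F)/8$ and share the weight $\delta$ equally.
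\end{example}
The initial objective is $\delta^2/128$. We show that the residual stays above $c\delta^2/\sqrt K$ until every type 2 component has moved a constant distance. With so little objective value to spend, this takes order $\xi K/\delta^2$ iterations.

\begin{example}[A state that forces a large penalty]\label{ex2}
Let $g_\pm=(\ket{0\cdots0}\pm\ket{1\cdots1})/\sqrt2$ on parties $2,\dots,n$, and let
\[
\psi=\sqrt{0.99}\,\ket0\otimes g_++0.1\,\ket1\otimes g_-,\qquad\rho=\psi\psi^\top .
\]
Number the cuts so that cut $1$ separates party $1$ from the rest. Start with $y_1^0=1$, $X_1^0=\proj0\otimes g_+g_+^\top$, and $X_i^0=I/D$ for $i>1$.
\end{example}
Here one component must carry at least half of the weight, and its trace constraint needs a multiplier of norm at least $c\sqrt D$. As a result, for $\epsilon\le c/\sqrt D$, no iterate is ever an $\epsilon$-KKT point unless $\xi\ge c\sqrt D/\epsilon$.

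\begin{example}[A GHZ state with noise]\label{ex3}
Let parties $2,\dots,n$ be qubits. Party $1$ has the levels $0,1$, the levels $a_1,\dots,a_K$, and $J=10^{10}K^2$ further levels. Let $s_i\in\{0,1\}^n$ be the indicator string of one side of cut $i$, and $\bar s_i$ its complement. With $g=(\ket{0^n}+\ket{1^n})/\sqrt2$, put
\[
B_i=\tfrac12gg^\top+\tfrac14\proj{s_i}+\tfrac14\proj{\bar s_i},\qquad F_i=\proj{a_i0\cdots0}.
\]
Let $Q$ be the uniform mixture of the $J$ further levels, tensored with $\proj{0\cdots0}$. For $\gamma=1/100$, define
\[
\rho=\frac{1-\gamma}K\sum_iB_i+\gamma Q,\qquad \bar X_i=(1-\gamma)B_i+\gamma F_i .
\]
With $\beta=\gamma/1000$, we allow all feasible starts with $f(x^0,y^0)<\gamma^2/K$ and $\|X_i^0-\bar X_i\|<\beta/2$ for every $i$.
\end{example}
The states $B_i$ are those used to decompose noisy GHZ states in \cite{gs}, and $B_i^{\Gamma_i}\succeq0$. So $\rho$ is a bi-PPT mixture. The set of starts is nonempty, because $X_i^0=\bar X_i$ and $y_i^0=1/K$ give $f=\frac12\gamma^2(1/K+1/J)$.

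\section{Conclusion}\label{sec:con}
For feasible starts and balanced parameters, the bound $O(1/\epsilon^2)$ of \cite{fhc} improves to $O(1/\epsilon)$ on each fixed system, and no further. As a bound valid for all systems at once, it cannot be improved. The iteration count grows linearly with the penalty, so solving the original problem doubles both exponents.

Some questions remain. The constant $C_\cH$ is not explicit; Theorem~\ref{thm:low} shows only that it is at least of order $\sqrt K$. For three parties of unbounded dimension, the exponent of the original problem lies between $3$ and $4$, and we do not know its value. Nor do we know whether the exponent $4/3$ in Theorem~\ref{thm:all} is optimal.

\appendix
\section{Descent and Residual Estimates}
By \eqref{lam}, the augmented Lagrangian $f+\frac\xi2\|p-z\|^2+\ip{\lambda}{Ax-z}+\frac\eta2\|Ax-z\|^2$ equals, at every tested point,
\begin{equation}\label{Psi}
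\Psi(w)=f(x,y)+\tfrac\xi2\|Ax-p\|^2+\tfrac{\eta-\xi}2\|Ax-z\|^2\ \ge\ H(w)\ \ge\ 0 .
\end{equation}
At a feasible start, $\Psi(w^0)=H(w^0)=f(x^0,y^0)\le1$. We write $\Delta y=y^{k+1}-y^k$, and similarly for the other variables. We also put $\Delta\sigma=\sum_i\Delta y_iX_i^k$ and $\kappa_k=\Psi(w^k)-\Psi(w^{k+1})$. The first lemma is the descent estimate of \cite{fhc} with sharper constants.

\begin{lemma}[Sufficient descent]\label{lem:descent}
For admissible parameters, $\Psi(w^{k+1/2})\le\Psi(w^k)$ and
\[
\kappa_k\ge\mu_1\|\Delta y\|^2+\tfrac12\|\Delta\sigma\|^2+\tfrac\xi2\big(\|\Delta x\|^2+\|\Delta p\|^2+\|\Delta z\|^2\big).
\]
\end{lemma}
\begin{proof}
Each primal step minimizes a strongly convex quadratic over a convex set. Also, $\nabla_xf$ is Lipschitz in $x$ with constant $\|y\|^2\le1$. Hence the four primal steps lower the augmented Lagrangian by at least
\[
\mu_1\|\Delta y\|^2+\tfrac12\|\Delta\sigma\|^2,\qquad(\eta+\mu_2-\tfrac12)\|\Delta x\|^2,\qquad(\tfrac\xi2+\mu_3)\|\Delta p\|^2,\qquad\tfrac{\eta+\xi}2\|\Delta z\|^2,
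\]
respectively. By \eqref{lam}, the dual step raises it by $\|\Delta\lambda\|^2/\eta\le(2\xi^2/\eta)(\|\Delta p\|^2+\|\Delta z\|^2)$. Now use $2\xi^2/\eta<\min\{\mu_3,\xi\}$ and $\eta>2\xi$.
\end{proof}

If $\xi\ge1$, then $\Psi(w)\le1$ forces $\|Ax-p\|\le\sqrt2$ and $\|Ax-z\|\le\sqrt2$, and hence $\tr X_i\le1+\sqrt{2D}$. Therefore
\begin{equation}\label{bdd}
w\in\cW,\quad\Psi(w)\le1\quad\Longrightarrow\quad\|w\|\le C_\cH .
\end{equation}

\begin{lemma}[Residual bounds]\label{lem:res}
Let the parameters be balanced, and put $\operatorname{sl}(w)=\dist(-\nabla\Psi(w),N_\cW(w))$.
\begin{itemize}
\item[\rm(i)] For $k\ge1$, $r(w^{k+1/2})\le C\sqrt{\xi(\kappa_{k-1}+\kappa_k)}$.
\item[\rm(ii)] For $k\ge0$, both $r(w^{k+1})$ and $\operatorname{sl}(w^{k+1})$ are at most $C_\cH\sqrt{\xi\kappa_k}$.
\end{itemize}
\end{lemma}
\begin{proof}
The optimality conditions in \eqref{alg} are
\begin{align*}
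-\nabla_yf(x^k,y^{k+1})-\mu_1\Delta y&\in N_\cY(y^{k+1}),\\
-\nabla_xf(x^k,y^{k+1})-A^\top\lambda^{k+1}-\eta A^\top\Delta z-\mu_2\Delta x&\in N_\cX(x^{k+1}),\\
\lambda^{k+1}-\xi\Delta z-\mu_3\Delta p&\in N_\cZ(p^{k+1}).
\end{align*}
Moreover, $\eta(Ax^{k+1}-z^{k+1})=\xi(\Delta z-\Delta p)$. By Lemma~\ref{lem:descent}, the last three terms of $r(w^{k+1})$, and also $\eta\|Ax^{k+1}-z^{k+1}\|$, are at most $C\sqrt{\xi\kappa_k}$.

(i) The first term of $r(w^{k+1/2})$ is at most $\mu_1\|\Delta y\|\le\sqrt{3\xi\kappa_k}$. The other terms differ from those of $r(w^k)$ only through $\nabla_xf$. With $R$ evaluated at $w^k$, the $i$th block of this gradient changes by $\Delta y_iR+y_i^{k+1}\Delta\sigma$. The total change is at most $\sqrt2\|\Delta y\|+\|\Delta\sigma\|\le C\sqrt{\kappa_k}$.

(ii) By \eqref{bdd}, the first term of $r(w^{k+1})$ is at most $\mu_1\|\Delta y\|+C_\cH\|\Delta x\|$. This gives the bound on $r$. Finally, $\nabla_y\Psi=\nabla_yf$ and
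\[
\nabla_x\Psi=\nabla_xf+A^\top\lambda+\eta A^\top(Ax-z),\quad\nabla_p\Psi=-\lambda-\xi(Ax-z),\quad\nabla_z\Psi=(\xi-\eta)(Ax-z).
\]
Hence $\operatorname{sl}(w)\le C(r(w)+\eta\|Ax-z\|)$.
\end{proof}

For $w\in\cW$, write $p_i=(\Phi_i,L_i)$. Let $e_i$ be the largest of the three numbers
\[
\dist\big(-y_iR-A_i^\top\lambda_i,\,N_{\{X\succeq0\}}(X_i)\big),\qquad\dist\big(\lambda_i,N_{\cZ_i}(p_i)\big),\qquad\|A_iX_i-z_i\| .
\]
Since $\cX$ and $\cZ$ are products, $e_i\le r(w)$ and $\sum_ie_i^2\le3r(w)^2$. We also record that
\begin{equation}\label{split}
A_iX_i-p_i=\lambda_i/\xi+(A_iX_i-z_i).
\end{equation}

\begin{lemma}[Block inequality]\label{lem:vi}
For all $X\succeq0$ and $q\in\cZ_i$,
\begin{equation}\label{vi}
y_i\ip{R}{X-X_i}+\ip{\lambda_i}{(A_iX-q)-(A_iX_i-p_i)}\ge-e_i\big(\|X-X_i\|+\|q-p_i\|\big).
\end{equation}
\end{lemma}
\begin{proof}
The definition of $e_i$ gives $\ip{y_iR+A_i^\top\lambda_i}{X-X_i}\ge-e_i\|X-X_i\|$ and $-\ip{\lambda_i}{q-p_i}\ge-e_i\|q-p_i\|$. Add the two inequalities.
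\end{proof}

\section{The Upper Bounds}
\begin{lemma}[Nearly critical values]\label{lem:sard}
There is a number $M$, depending only on the system, with the following property. For all states $\rho$ and all $\xi\ge1$, $\eta>2\xi$ and $s>0$, the set
\[
V(s)=\{\Psi(w):w\in\cW,\ \Psi(w)\le1,\ \operatorname{sl}(w)\le s\}
\]
is a union of at most $M$ points and intervals, of total length at most $Ms$.
\end{lemma}
\begin{proof}
The conditions $w\in\cW$, $\Psi(w)=t\le1$ and $\operatorname{sl}(w)\le s$ are semialgebraic in $w$, $t$ and $\theta=(\rho,\xi,\eta,s)$. Apply Lemma~\ref{lem:sa}, and consider one of its intervals with the curve $w(t)$. The curve has monotone coordinates, so its length is at most $C_\cH$ by \eqref{bdd}.

Choose $u\in N_\cW(w(t))$ with $\|\nabla\Psi(w(t))+u\|\le s$. The function $t'\mapsto\ip{u}{w(t')}$ has a maximum at $t$, so $\ip{u}{w'(t)}=0$. Differentiating $\Psi(w(t))=t$ gives
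\[
1=\ip{\nabla\Psi(w(t))+u}{w'(t)}\le s\|w'(t)\| .
\]
Integration shows that the interval has length at most $C_\cH s$.
\end{proof}

\begin{lemma}[Multiplier bound]\label{lem:mult}
If $\xi\ge1$, $\Psi(w)\le1$ and $r(w)\le1/(4D)$, then $\|\lambda\|\le C_\cH$.
\end{lemma}
\begin{proof}
Suppose that $\lambda_i\ne0$, and write $\lambda_i/\|\lambda_i\|=(W_1,W_2)$. Put $s=1-\tr W_2/(2D)\in[\frac12,\frac32]$, $X=sI/D$ and $q=A_iX+(W_1,W_2)/(2D)$. Then $X\succeq0$ and $q\in\cZ_i$. By \eqref{vi}, \eqref{split} and \eqref{bdd},
\[
\frac{\|\lambda_i\|}{2D}+\frac{\|\lambda_i\|^2}\xi\le e_i\|\lambda_i\|+C_\cH .
\]
The claim follows because $e_i\le1/(4D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
(i) Since $\sum_k\kappa_k\le1$, some $k\in\{1,\dots,N\}$ has $\kappa_{k-1}+\kappa_k\le2/N$. Lemma~\ref{lem:res}(i) then gives $T(\epsilon)\le C\xi/\epsilon^2$. By \eqref{Psi}, every tested point satisfies $\|Ax-p\|^2\le2/\xi$. So $T^*(\epsilon)=T(\epsilon)$ when $\xi=2/\epsilon^2$.

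(ii) Let $C_0\ge1$ be the constant in Lemma~\ref{lem:res}(ii), and put $s_k=C_0\sqrt{\xi\kappa_k}\le C_0\sqrt\xi$. Consider the indices $k$ with $s<s_k\le2s$. The corresponding values $\Psi(w^{k+1})$ lie in $V(2s)$. Any two of them differ by more than $s^2/(C_0^2\xi)$, because $\Psi(w^k)$ is nonincreasing. By Lemma~\ref{lem:sard}, there are at most $M+2MC_0^2\xi/s$ such indices. We sum over $s=\epsilon,2\epsilon,4\epsilon,\dots$, up to $C_0\sqrt\xi$. The number of indices with $s_k>\epsilon$ is then at most
\[
M\big(1+\log_2(C_0\sqrt\xi/\epsilon)\big)+4MC_0^2\xi/\epsilon\le C_\cH\,\xi/\epsilon .
\]
Every other index has $r(w^{k+1})\le\epsilon$, which proves the first claim.

Now apply this with tolerance $\epsilon/(4D)$. At the resulting iterate, Lemma~\ref{lem:mult} and \eqref{split} give $\|Ax-p\|\le C_1/\xi+\epsilon/2$, where $C_1\ge1$ depends only on the system. It suffices to take $\xi_\cH=2C_1$.
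\end{proof}

\section{The Lower Bounds for LPADMM}
We begin with Example~\ref{ex1}, for admissible parameters with $\xi\ge1$. Let $\cA$ be the space of matrices $W\oplus hI$, where $W$ is symmetric on $V$ and $hI$ is a multiple of the identity on $V^\perp$.

\begin{lemma}[Invariance]\label{lem:inv}
At every tested point, all matrix variables lie in $\cA$. Any two cuts of the same type have the same values of $y_i$, $X_i$, $p_i$ and $z_i$.
\end{lemma}
\begin{proof}
On $\cA$, the map $\Gamma_i$ transposes the first qubit of $V$ if $i$ has type 1, and is the identity if $i$ has type 2. The space $\cA$ contains $\rho$ and $I$. It is closed under these maps and under projection onto the positive semidefinite cone.

We use induction. The $y$-step has a unique solution, and its objective is invariant under permutations within a type. The other steps act blockwise. They use only linear combinations, the map $\Gamma_i$, the semidefinite projection, and the addition of multiples of $I$.
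\end{proof}

So a tested point has one component $X^{(1)}$ of type 1 and one component $U$ of type 2. If $t$ is the total weight of type 2, then $\sigma=(1-t)X^{(1)}+tU$. Since $\|G-F\|=1$, we have $\Psi(w^0)=\delta^2/128$. Put $v=\|Ax-p\|$ and $\zeta=\sqrt{D/K}\,\|Ax-z\|$. Then \eqref{Psi} gives
\begin{equation}\label{small}
\|R\|\le\frac\delta8,\qquad v\le\frac\delta8,\qquad\zeta^2\le\frac DK\min\Big\{r(w)^2,\frac{\delta^2}{64\xi}\Big\}.
\end{equation}

\begin{proposition}[Residual near the start]\label{prop:near}
There is an absolute constant $C_2\ge4$ such that every tested point with $\|U-U^0\|\le1/30$ satisfies
\[
\delta^2\le C_2\big(\sqrt K\,r(w)+\zeta^2\big).
\]
\end{proposition}
\begin{proof}
Since $\delta\le1/4$, we may assume that $\zeta\le1/8$. Write $r=r(w)$.

\emph{Step 1: two witnesses.} Define the linear functionals
\[
a(W)=2W_{00,11}-W_{01,01}-W_{10,10},\qquad b(W)=a(W)-\tfrac74W_{11,11}.
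\]
Their norms are $2$ and less than $3$, respectively. For a type 1 cut, $a(W)=-2\chi^\top W^{\Gamma_i}\chi$ with $\chi=(\ket{01}-\ket{10})/\sqrt2$. The partial transpose of $X^{(1)}$ is within $v$ of $\Phi_i\succeq0$. Hence $b(X^{(1)})\le a(X^{(1)})\le2v$.

Direct calculation gives
\[
a(\rho)=\delta,\qquad b(\rho)=\tfrac\delta8,\qquad a(U^0)=\tfrac78,\qquad b(U^0)=-\tfrac7{64},\qquad U^0_{11,11}=\tfrac9{16}.
\]
Therefore $a(U)\le1$, $b(U)\le0$ and $U_{11,11}\ge\frac12$. Applying $a$, the $(11,11)$ entry, and $b$ to $\rho=\sigma-R$, we obtain
\begin{equation}\label{wit}
\delta\le t+2v+2\|R\|,\qquad\frac t2\le\frac\delta2+\|R\|,\qquad\frac\delta8\le2v+3\|R\| .
\end{equation}
By \eqref{small}, the first two inequalities give $\delta/2\le t\le5\delta/4$. In particular $t<1/2$. Since $0\preceq(1-t)X^{(1)}\preceq\sigma$, the norms of all $X_i$ and $p_i$ are at most $C$.

\emph{Step 2: a test point for each block.} Let $P_i=E$ for type 1 and $P_i=G$ for type 2. In both cases $P_i^{\Gamma_i}=P_i$. Write $A_iX_i-z_i=(W_1,W_2)$, and let $\omega$ be its norm. At least $K/3$ blocks share this value, so $\sqrt D\,\omega\le2\zeta$.

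Write $W_1=W\oplus hI$ and put $Y=\omega I\oplus|h|I$. Then $Y\succeq0$, $Y^{\Gamma_i}=Y\succeq W_1$, and
\[
\tr Y\le4\omega+\sqrt D\,\omega\le3\sqrt D\,\omega .
\]
Let $\alpha=\tr Y-\tr W_2$, so that $|\alpha|\le4\sqrt D\,\omega\le1$. Define
\[
X=(1-\alpha)P_i+Y,\qquad q=A_iX-(W_1,W_2).
\]
Then $X\succeq0$, $q\in\cZ_i$ and $\|X-P_i\|\le14\zeta$. By \eqref{split}, the multiplier term in \eqref{vi} equals $-\|\lambda_i\|^2/\xi$. Hence
\begin{equation}\label{block}
y_i\ip{R}{X_i-P_i}+\|\lambda_i\|^2/\xi\le Ce_i+14y_i\zeta\|R\| .
\end{equation}

\emph{Step 3: summation.} We have
\[
R=(1-\delta)(X^{(1)}-E)+\delta(U-G)+(t-\delta)(U-X^{(1)}).
\]
All weights are positive, so $N_\cY(y)$ consists of the constant vectors. This gives $|\ip{R}{U-X^{(1)}}|\le2r$. Multiply \eqref{block} by $(1-\delta)/(1-t)$ for type 1 and by $\delta/t$ for type 2. Both factors lie in $[\frac34,2]$. Summing over $i$ and using $\sum_ie_i\le\sqrt{3K}\,r$, we find
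\[
\|R\|^2+\tfrac34\|\lambda\|^2/\xi\le C\sqrt K\,r+C\zeta\|R\| .
\]
Therefore $\|R\|^2+\|\lambda\|^2/\xi\le C(\sqrt K\,r+\zeta^2)$. By \eqref{split} and $\xi\ge1$, we also have $v\le\|\lambda\|/\sqrt\xi+\zeta$. The third inequality in \eqref{wit} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}(i)]
Use Example~\ref{ex1} with $\delta^2=4C_2\sqrt K\,\epsilon$. This is allowed when $\epsilon\le1/(64C_2\sqrt K)$. Suppose that a tested point has $r(w)\le\epsilon$ and $\|U-U^0\|\le1/30$. If $\epsilon\le K/D$, then \eqref{small} gives $\zeta^2\le\epsilon$. If $\xi\ge C_2D/K$, it gives $\zeta^2\le\delta^2/(64C_2)$. In either case Proposition~\ref{prop:near} yields $\delta^2\le\delta^2/2$, a contradiction.

On the other hand, Lemma~\ref{lem:descent} and the Cauchy--Schwarz inequality give
\[
\frac K3\|U^k-U^0\|^2\le\|x^k-x^0\|^2\le k\sum_{j<k}\|x^{j+1}-x^j\|^2\le\frac{k\delta^2}{64\xi}.
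\]
So $\|U^k-U^0\|\le1/30$ for all $k\le\xi K/(50\delta^2)$. Hence $T(\epsilon)\ge\xi\sqrt K/(200C_2\epsilon)$.
\end{proof}

\begin{proposition}[Necessary penalty]\label{prop:pen}
In Example~\ref{ex2}, let the parameters be admissible and $0<\epsilon\le10^{-4}/\sqrt D$. If $T^*(\epsilon)<\infty$, then $\xi\ge\sqrt D/(2000\epsilon)$.
\end{proposition}
\begin{proof}
Let $w$ be a tested $\epsilon$-KKT point, and put $\tau=10^{-4}$. From $\|Ax-p\|\le\epsilon$ we get $\tr X_i\le1+\tau$ and $\tr\Phi_i\le1+2\tau$.

The nonzero eigenvalues of the partial transpose of a pure state are $s_j^2$ and $\pm s_js_l$, where the $s_j$ are its Schmidt coefficients. The largest squared Schmidt coefficient of $\psi$ is $m_1=0.99$ across cut $1$, and $m_i=1/2$ across every other cut. Hence
\[
\ip{\rho}{X_i}=\ip{\rho^{\Gamma_i}}{X_i^{\Gamma_i}}\le m_i\tr\Phi_i+\epsilon\le m_i+3\tau .
\]
It follows that $\ip{\rho}{R}\le-0.01+3\tau$. Also $f\le\Psi(w^0)=0.01$, so $\|R\|\le0.15$. Thus
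\[
0.85\le\ip{\rho}{\sigma}\le0.5+0.49y_1+3\tau,
\]
which gives $y_1\ge1/2$.

Let $\Pi$ be the projector onto $\operatorname{span}\{\ket0,\ket1\}\otimes\operatorname{span}\{g_+,g_-\}$. Then $X'=(\rho+\Pi/2)/3$ is a state, and it is PPT across cut $1$. Since $\ip{\Pi}{R}\le\tr\sigma-1\le\tau$, we have $\ip{R}{X'}\le-0.003$.

Apply \eqref{vi} with $i=1$, $X=X_1+X'$ and $q=p_1+A_1X'-(0,I/D)\in\cZ_1$. This gives
\[
y_1\ip{R}{X'}+\ip{\lambda_1}{(0,I/D)}\ge-3\epsilon .
\]
Therefore $\|\lambda_1\|/\sqrt D\ge0.0015-3\epsilon\ge0.001$. But $\|\lambda\|\le2\xi\epsilon$ by \eqref{split}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}(ii)]
If $\xi<\sqrt D/(2000\epsilon)$, then $T^*(\epsilon)=\infty$ in Example~\ref{ex2}. Otherwise $\epsilon\le c/\sqrt D$ gives $\xi\ge D/(2000c)$. For small $c$, all hypotheses of part (i) then hold. So Example~\ref{ex1} has $T^*(\epsilon)\ge T(\epsilon)\ge c\,\xi\sqrt K/\epsilon$, and we substitute the lower bound on $\xi$.
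\end{proof}

\section{The Lower Bound for General Descent Methods}
\begin{proof}[Proof of Theorem~\ref{thm:all}]
Use Example~\ref{ex3}. Let $w=w^k$ and $v=\|Ax-p\|$. By \eqref{desc} and $\xi\ge1$, both $\|R\|$ and $v$ are at most $\gamma\sqrt{2/K}\le\gamma$. Also $\|x^k-x^0\|^2\le k\gamma^2/(\nu K)$.

Call $i$ \emph{near} if $\|X_i-\bar X_i\|\le\beta$, and \emph{far} otherwise. A far component has moved more than $\beta/2$. So at most $K/10$ indices are far when $k\le\nu K^2/(4\cdot10^7)$. We assume this from now on.

\emph{Step 1: the weights stay spread out.} Let $c_i$ be the $(0^n,1^n)$ entry of $X_i$, and put $\ell_i(W)=(W_{s_i,s_i}+W_{\bar s_i,\bar s_i})/2$. Evaluating $X_i^{\Gamma_i}$ on $(\ket{s_i}-\ket{\bar s_i})/\sqrt2$ gives $c_i\le\ell_i(X_i)+v$. Since $y_iX_i\preceq\sigma$, we obtain
\[
y_ic_i\le\frac1{4K}+\ell_i(R)+y_iv,\qquad\text{and}\qquad\sum_i|\ell_i(R)|\le\sqrt{K/2}\,\|R\|\le\gamma .
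\]
Let $\mathcal I$ consist of the far indices and the indices with $y_i\ge1/(10K)$. Every other index has $c_i\le1/3$ and $y_i<1/(10K)$. Therefore
\[
\frac{1-\gamma}4-\gamma\le\sigma_{0^n,1^n}=\sum_iy_ic_i\le\frac1{30}+\frac{|\mathcal I|}{4K}+2\gamma .
\]
This gives $|\mathcal I|\ge0.7K$.

Let $\Pi_i=\proj{a_i}\otimes I$. Since $\sum_i\|\Pi_iR\|^2\le2\gamma^2/K$, at most $K/10$ indices have $\|\Pi_iR\|>5\gamma/K$. Hence at least $K/2$ indices are near and satisfy
\begin{equation}\label{good}
y_i\ge\frac1{10K},\qquad\|\Pi_iR\|\le\frac{5\gamma}K .
\end{equation}

\emph{Step 2: each such block has a large residual.} Fix such an index $i$, and write $\Pi=\Pi_i$ and $\Pi'=I-\Pi$. Since $\Pi$ has rank $K+1$, the number $m=\tr(\Pi X_i)$ lies in $[0,3\sqrt K]$. Define
\[
X=\Pi'X_i\Pi'+mQ,\qquad q=(\Pi'\Phi_i\Pi'+mQ,\ L_i+X-X_i).
\]
Then $X\succeq0$, $q\in\cZ_i$ and $\|X-X_i\|+\|q-p_i\|\le C$.

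Because $\Pi\rho=0$, we have $\Pi R\Pi\succeq y_i\Pi X_i\Pi$. Because $i$ is near, $\|\Pi X_i\Pi\|\ge\gamma-\beta$ and $\|\Pi X_i\Pi'\|\le\beta$. Together with \eqref{good} and $\|Q\|=J^{-1/2}$, these facts give
\[
\ip{R}{X-X_i}\le-\frac{(\gamma-\beta)^2}{10K}+\frac{10\gamma\beta}K+\frac{5\gamma}{\sqrt J}\le-\frac{\gamma^2}{20K}.
\]

It remains to bound the multiplier term. Compression by $\Pi'$ commutes with $\Gamma_i$, and $Q^{\Gamma_i}=Q$. Hence
\[
(A_iX-q)-(A_iX_i-p_i)=-\mathcal P(A_iX_i-p_i),
\]
where $\mathcal P(W_1,W_2)=(W_1-\Pi'W_1\Pi',0)$ is an orthogonal projection. By \eqref{split}, the multiplier term in \eqref{vi} is at most
\[
-\|\mathcal P\lambda_i\|^2/\xi+e_i\|\mathcal P\lambda_i\|\le\xi e_i^2/4 .
\]
So \eqref{vi} gives $Ce_i+\xi e_i^2/4\ge\gamma^2/(200K^2)$. Since $\xi\le K^2$, we conclude that $e_i\ge c/K^2$.

This holds for at least $K/2$ indices, and $\sum_ie_i^2\le3r(w)^2$. Hence $r(w)\ge cK^{-3/2}$. For the last assertion of the theorem, take the largest $n$ with $cK^{-3/2}>\epsilon$. Then $K^2$ is of order $\epsilon^{-4/3}$, and it exceeds $\xi$ when $\epsilon$ is small.
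\end{proof}

\end{document}
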